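# On the Accuracy of Cue Orders for Complete Rankings: A Nearly Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic strategy compares two objects by the first cue on which they differ. Schmitt and Martignon showed that, unless P = NP, the number of errors of such a strategy on a list of pairs cannot be efficiently minimized to within a constant factor. We study the number of correct inferences when the list is a complete ranking, as in the German cities task. For $n$ cues with fixed directions, we prove that it is NP-hard to distinguish rankings on which some cue order has accuracy $1-o(1)$ from rankings on which every cue order has accuracy at most $(\log\log n)^{O(1)}/\log n$. This is optimal up to the power of $\log\log n$: we give a polynomial-time algorithm whose accuracy on every complete ranking is within a factor $O(\log n)$ of the optimum. If cues may also be inverted, we show that it is NP-hard to beat guessing by any constant margin, even when a nearly perfect strategy exists.

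## 1 Introduction

Theories of bounded rationality describe how decisions are reached with little time and information. One of their best known models is the take-the-best heuristic of Gigerenzer and Goldstein (1996). To judge which of two cities is larger, it inspects binary cues in a fixed order and follows the first cue that tells the cities apart. In the original study the cities are completely ranked by population, and a cue order is assessed by its *accuracy*, the proportion of all pairs that it gets right.

Schmitt and Martignon (2005, 2006) analyzed the complexity of finding a good cue order. They allowed arbitrary lists of pairs and counted incorrect inferences. They excluded every constant performance ratio, assuming P ≠ NP, and showed that a greedy algorithm has ratio at most $n$, the number of cues. Later work includes an exact exponential-time algorithm (Yee et al., 2007) and randomized algorithms with instance-dependent guarantees (Kohli et al., 2019).

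These results do not determine what accuracy can be attained efficiently. An algorithm might make a thousand times more errors than necessary and still be right on 99% of the pairs. One might also hope that complete rankings are easy, since many ordering problems have approximation schemes on dense instances (Arora et al., 2002).

We show that this hope fails. As in the model of Schmitt and Martignon, let the direction of each cue be fixed. Unless P = NP, every polynomial-time algorithm is wrong on almost all pairs of some complete rankings on which the best cue order is right on almost all pairs. Quantitatively, the accuracy cannot be approximated to within $\log n/(\log\log n)^c$, for a constant $c$. If cues may be inverted, accuracy $1/2$ is trivial, and we show that no larger constant can be guaranteed unless P = NP.

We then show that the first bound is nearly the strongest possible, by giving an algorithm with ratio $O(\log n)$ on complete rankings. For the same measure, the greedy algorithm of Schmitt and Martignon has ratio $\Omega(n^2)$. We know of no earlier determination of the approximability of accuracy on complete rankings.

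The main lower bound starts from the probabilistically checkable proofs of Dinur et al. (2015). Its decoding step, Claim 2, is the standard one for problems of label cover type (see Dinur and Safra, 2004). The closest combinatorial precedents are the posets of Fox (2006) and Brightwell and Keller (2015), which consist of logarithmically many layers. The latter authors show that all linear extensions of their posets nearly respect the layers. Our construction has a similar rigidity, which disappears when a given formula is satisfiable. The result on inversions builds on a theorem of Feldman et al. (2012) about classification.

## 2 Lexicographic Strategies on Complete Rankings

A *complete ranking* is a sequence of $m\ge2$ distinct cue profiles in $\{0,1\}^n$, listed by increasing criterion value. We call the objects $1,\dots,m$ and identify each cue with the set of objects on which it has value 1. Under a cue permutation $\pi$, a pair $a<b$ is inferred *correctly* if the first cue containing exactly one of $a,b$ contains $b$. This is the model of Schmitt and Martignon with a list consisting of all $\binom m2$ pairs. We write $\mathrm{CORRECT}(\pi)$ for the number of correct pairs. The *accuracy* of $\pi$ is $\mathrm{CORRECT}(\pi)/\binom m2$.

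> **MAXIMUM CORRECT RANKING**
> Instance: A complete ranking with $n$ cues.
> Solution: A permutation $\pi$ of the cues.
> Measure: $\mathrm{CORRECT}(\pi)$.

An algorithm approximates this problem to within a factor $r$ if it always attains at least $1/r$ times the optimum. Logarithms are to base 2 unless indicated otherwise, and $z_+=\max\{z,0\}$.

An object is *hit* by the first cue that contains it. Let $T(a)$ be the position of this cue, with $T(a)=\infty$ if there is none. For $a<b$ we have

$$T(b)<T(a)\ \Rightarrow\ \text{the pair is correct},\qquad T(a)<T(b)\ \Rightarrow\ \text{the pair is incorrect}.\tag{1}$$

Completeness of the ranking matters. Given a graph, take one cue per vertex, and for each vertex $v$ take one pair stating that the indicator vector of $\{v\}$ ranks above that of the neighborhood of $v$. This pair is correct exactly if $v$ precedes all its neighbors, so the optimum is the independence number. On arbitrary lists, accuracy is therefore NP-hard to approximate to within $n^{1-\varepsilon}$ (Zuckerman, 2007).

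## 3 Approximability of the Optimal Accuracy

A *constraint system* has variables over an alphabet $\Sigma$ and constraints on $q$ distinct variables each. Every constraint is given by the list of its satisfying assignments. We use the following result.

**Fact A** (Dinur et al., 2015, Theorem 5.1). *There are a constant $c_0$ and a polynomial-time reduction from satisfiability instances of size $N$ to constraint systems with $q=O(\log\log N)$ and $|\Sigma|\le N^{O(1)}$ such that the following holds. A satisfiable instance yields a satisfiable system. An unsatisfiable instance yields a system in which no assignment satisfies more than a fraction $s=2^{-\log N/(\log\log N)^{c_0}}$ of the constraints.*

The lists have polynomial length because their verifier is a projection verifier, in which the first answer determines the others. The *sliding scale conjecture* (Bellare et al., 1993) implies the same statement with $q=O(1)$ and $s=1/N$.

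**Theorem 1.** *There is a constant $c$ such that, with $\kappa(n)=\log n/(\log\log n)^c$, it is NP-hard to distinguish between complete rankings for which*

*(a) some cue permutation has accuracy at least $1-2^{-\kappa(n)}$, and*

*(b) every cue permutation has accuracy at most $1/(2\kappa(n))$.*

*Hence, unless P = NP, no polynomial-time algorithm approximates MAXIMUM CORRECT RANKING to within $\kappa(n)$ for all large $n$. If the sliding scale conjecture holds, the same is true with $\kappa(n)=\varepsilon\log n$ for some $\varepsilon>0$.*

*Proof.* Each object will consist of a constraint and a sample of statements about variable values. Lower objects get much larger samples, so they tend to be hit first, which reverses the ranking. Cues that agree with one global assignment avoid almost all samples, and they can be used to sort the objects correctly.

Take the system from Fact A, with $N$ sufficiently large, and put

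$$K=\left\lfloor\frac{\log(1/s)}{5q}\right\rfloor .$$

Since $s\ge1/N$, we have $32^K\le N$. Repeat every constraint $KN$ times and number the resulting constraints $1,\dots,M$. Then $K$ divides $M$, and $M\ge N\ge2^{K+1}$. Constraint $i$ belongs to *layer* $\lceil Ki/M\rceil$.

A *probe* is a triple $(i,r,\sigma)$ with $1\le i\le M$, $1\le r\le q$ and $\sigma\in\Sigma$. It stands for the statement that the $r$-th variable of constraint $i$ has value $\sigma$. Let $F$ be the smallest field of characteristic 2 with at least $8^KMq|\Sigma|$ elements, and identify the probes with distinct elements of $F$. Put $Z=|F|/(Mq)\ge8^K$.

For a partial assignment $\alpha$, let $P(\alpha)\subseteq F$ be the set of probes whose variable is assigned by $\alpha$ and receives the stated value. It has at most $Mq$ elements, so its density in $F$ is at most $1/Z$.

The sample size for layer $k$ is $\ell_k=4^{K-k}\lfloor Z/8^K\rfloor$. Thus

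$$\frac{Z}{2\cdot8^K}\le\ell_k\le\frac{Z}{2^{K+2}}\qquad(1\le k\le K).\tag{2}$$

Fix an enumeration $z_1,z_2,\dots$ of $F$. The ranking is defined as follows.

1. The objects are the triples $(i,u,v)$ with $1\le i\le M$ and $u,v\in F$. They are ranked by increasing *index* $i$, and arbitrarily within an index.
2. If $i$ is in layer $k$, the *sample* of $(i,u,v)$ consists of the points $u+vz_j$ for $1\le j\le\ell_k$.
3. For every constraint $i$ and every assignment $\alpha$ on its list there is a *main cue* $(i,\alpha)$. It contains the objects of index $i$ and all objects whose sample meets $P(\alpha)$.
4. For $1\le t<m$ there is an *auxiliary cue* containing the $t$ lowest objects.

The auxiliary cues make all profiles distinct. The construction takes polynomial time, and $N\le n\le N^{O(1)}$.

For a fixed index in layer $k$ and uniformly random $u,v$, the sample points are uniform and pairwise independent. If $P\subseteq F$ has density $\mu>0$, the union bound and Chebyshev's inequality give

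$$\Pr[\text{the sample meets }P]\le\ell_k\mu,\qquad \Pr[\text{the sample misses }P]\le\frac1{\ell_k\mu}.\tag{3}$$

**Claim 1.** *If the system is satisfiable, some permutation has accuracy at least $1-2^{-K}$.*

Let $\alpha$ satisfy all constraints, and let $\alpha_i$ be its restriction to constraint $i$. Begin the permutation with $(M,\alpha_M),\dots,(1,\alpha_1)$. Call an object *spoiled* if its sample meets $P(\alpha)$. By (2) and (3), at most a fraction $2^{-K-2}$ of the objects is spoiled.

An unspoiled object of index $i$ is hit at position $M+1-i$. By (1), two unspoiled objects of different indices are compared correctly. The other pairs form a fraction of at most $2\cdot2^{-K-2}+1/M\le2^{-K}$. This proves the claim.

From now on, suppose that no assignment satisfies more than a fraction $s$ of the constraints, and fix any permutation. An auxiliary cue never decides a pair correctly. So if $a<b$ is correct, the first main cue that separates $a$ and $b$ contains $b$. Counting positions and hits among the main cues only, every correct pair therefore satisfies

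$$T(b)\le T(a)\quad\text{and}\quad T(b)<\infty.\tag{4}$$

Let $P_t$ be the union of the sets $P(\alpha)$ over the first $t$ main cues, and let $\mu_t$ be its density. Then $\mu_0=0$ and $\mu_t\le\mu_{t+1}\le\mu_t+1/Z$. Let $t^*$ be the last position with $\mu_{t^*}\le2\cdot8^K/Z$. Let $G$ be the set of constraints $i$ such that some cue $(i,\alpha)$ is among the first $t^*$ main cues.

**Claim 2.** $|G|\le2M/K$.

For a variable $x$, let $A(x)$ be the set of values given to $x$ by the first $t^*$ main cues. Write $x_{i,r}$ for the $r$-th variable of constraint $i$. Then

$$\sum_{i,r}|A(x_{i,r})|=|P_{t^*}|\le2\cdot8^KMq.$$

So at most $M/K$ constraints have $\sum_r|A(x_{i,r})|>2K8^Kq$. For each of the others, the inequality of arithmetic and geometric means gives

$$\prod_r|A(x_{i,r})|\le(2K8^K)^q\le16^{Kq}.$$

Assign to every variable $x$ an independent uniform value from $A(x)$, or an arbitrary value if $A(x)$ is empty. Each of these other constraints that lies in $G$ is satisfied with probability at least $16^{-Kq}$. Their number is thus at most $16^{Kq}sM\le2^{-Kq}M\le M/K$, and the claim follows.

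**Claim 3.** *The permutation has accuracy at most $11/K$.*

Fix an index $i$ in layer $k$ and an index $i'\notin G$ in layer $k+d$, where $d\ge1$. Let $a$ and $b$ be random objects with these indices. Put

$$\mu=\frac{2^d}{\ell_k}=\frac{2^{-d}}{\ell_{k+d}}.$$

Let $t$ be the first position with $\mu_t\ge\mu$, or the last position if there is none. By (2) we have $\mu\ge1/Z$, and so

$$\mu_t\le2\mu\le\frac1{\ell_{k+d}}\le\frac{2\cdot8^K}{Z}.$$

Hence $t\le t^*$. Since $i'\notin G$, the event $T(b)\le t$ requires the sample of $b$ to meet $P_t$. By (3), it has probability at most $2\cdot2^{-d}$.

Suppose the pair is correct although $T(b)>t$. By (4), $t$ is not the last position, so $\mu_t\ge\mu$. Also by (4), $T(a)>t$, so the sample of $a$ misses $P_t$. By (3), this has probability at most $2^{-d}$. Altogether the pair is correct with probability at most $3\cdot2^{-d}$.

Each layer has $m/K$ objects. The number of correct pairs of the kind just considered is therefore at most

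$$(K-1)\Big(\frac mK\Big)^2\sum_{d\ge1}3\cdot2^{-d}\le\frac6K\binom m2.$$

Pairs within a layer form a fraction of at most $1/K$. By Claim 2, pairs with an index in $G$ form a fraction of at most $4/K$. Adding the three fractions proves the claim.

Finally, $\log n=\Theta(\log N)$ and $K=\Omega(\log N/(\log\log N)^{c_0+1})$. With $c=c_0+2$ we get $K\ge22\kappa(n)$ for large $N$, so Claims 1 and 3 yield (a) and (b). In case (a), an algorithm with ratio $\kappa(n)$ would attain accuracy above $1/(2\kappa(n))$, and it would thus distinguish the cases. Under the sliding scale conjecture, the same construction has $K=\Theta(\log n)$. ∎

Theorem 1 concerns cues with fixed directions. A *strategy with inversions* may also replace any cues by their complements. Inverting all cues reverses every inference, so accuracy $1/2$ is then always available. We show that no larger constant can be guaranteed.

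**Fact B** (Feldman et al., 2012). *For every $\varepsilon>0$ the following task is NP-hard. Given a list of labeled Boolean examples such that some conjunction of literals agrees with at least a fraction $1-\varepsilon$ of them, find a halfspace that agrees with at least a fraction $1/2+\varepsilon$.*

**Theorem 2.** *Let $0<\delta<1/4$. It is NP-hard to find a strategy with inversions of accuracy at least $1/2+\delta$, given a complete ranking that has one of accuracy at least $1-\delta$.*

*Proof.* Put $K=\lceil4/\delta\rceil$ and $\varepsilon=\delta/(16K)$, and take an instance from Fact B. We may assume that the fraction of positive examples is within $\varepsilon$ of $1/2$, since otherwise a constant halfspace solves the task.

For $1\le k\le K$, a *tuple of class $k$* is a sequence $(y_1,\dots,y_K)$ of list entries in which $y_k$ is negative and all others are positive. Give all tuples distinct $r$-bit numbers, with $r$ as small as possible. A *tag* for a tuple consists of $r$ groups of $K+1$ bits whose parities spell its number.

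For every tuple and each of its $2^{Kr}$ tags, create an object with profile $(y_1,\dots,y_K,\text{tag})$. Rank the objects by class, and arbitrarily within a class. The profiles are distinct, the classes have equal size, and the construction is polynomial. Given the tuple, any $K$ bits of a random tag are uniform and independent.

The promised conjunction errs on at most a fraction $3\varepsilon$ of the examples with either label. So for all but a fraction $3K\varepsilon$ of the objects of class $k$, it is false exactly on block $k$. Inspect its variables in block $K$, then in block $K-1$, and so on, directed so that violating a literal counts as larger. Two such objects from different classes are compared correctly. The accuracy is at least $1-1/K-6K\varepsilon\ge1-\delta$.

Now suppose we are given a strategy of accuracy at least $1/2+\delta$. Then for some $k<k'$ it places a random object of class $k'$ above a random object of class $k$ with probability at least $1/2+3\delta/4$.

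In both objects, keep the first $K$ tag bits that the strategy inspects and redraw the other tag bits uniformly. The tags are now uniform and independent of the blocks. The outcome can change only if the objects agree on the $K$ retained bits, which has probability $2^{-K}\le\delta/4$. So the probability that the first profile is placed strictly above the second remains at least $1/2+\delta/2$.

If both profiles came from class $k$, this probability would be at most $1/2$ by symmetry. Passing from class $k$ to class $k'$ changes the distributions of two blocks. Making these changes one at a time, one of them raises the probability by at least $\delta/4$.

Fix everything except that block so that the increase is still at least $\delta/4$. The outcome is now a halfspace $h$ in that block, because a lexicographic comparison is the sign of a linear form with weights $\pm2^j$. The means of $h$ on the positive and the negative examples differ by at least $\delta/4$. So $h$ or its complement agrees with a fraction of at least $1/2+\delta/8-\varepsilon\ge1/2+\varepsilon$ of the examples. There are polynomially many choices of the block and of the fixed values, and we can try them all. ∎

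## 4 Greedy Approximation of the Optimal Accuracy

We return to fixed directions and show that Theorem 1 is nearly tight. By (1), if two permutations hit a pair of objects in strictly opposite orders, one of them infers the pair correctly. The following lemma produces many such pairs from the greedy set cover order. Let $n\ge2$ and $\rho=\lceil\log_{3/2}n\rceil$.

**Lemma 3.** *Let $V$ be the union of at most $n$ sets, each of which misses at least $D$ elements of $V$. In polynomial time one can find two orders of the sets that hit at least $D^2/(162\rho)$ pairs of elements in strictly opposite orders.*

*Proof.* Assume $D>0$. For the first order, repeatedly take a set that covers the most new elements. This gives $C_1,\dots,C_k$, covering $s_1\ge\dots\ge s_k\ge1$ new elements. Unused sets come last in both orders. By assumption, $s_2+\dots+s_k\ge D$.

If $s_2\ge D/8$, exchange $C_1$ and $C_2$. Since $|C_1\setminus C_2|\ge|C_2\setminus C_1|=s_2$, this reverses at least $D^2/64$ pairs.

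Otherwise, cut the positions $2,\dots,k$ into consecutive *runs*, where a run starting at $u$ continues as long as $s_j\ge\frac23s_u$. The second order reverses every run.

Call the sum of the $s_j$ in a run its *mass*. The first terms of successive runs shrink by a factor of at least $3/2$. So the runs of length one have total mass at most $3s_2$. The runs after the first $\rho$ have terms at most $s_2/n$, hence total mass at most $s_2$. The remaining runs, at most $\rho$ in number, have total mass at least $D-4s_2\ge D/2$.

Consider such a run, with start $u$, length $L\ge2$ and mass $w$. Put $r=\lfloor L/2\rfloor$, so that $w\le3rs_u$. Discard the elements covered before the run, which are the same in both orders. By the greedy choice, each set now has at most $s_u$ elements.

Let $X$ and $Y$ be the unions of the first $r$ and the last $r$ sets of the run. Then

$$|X|\ge\tfrac23rs_u,\qquad |Y\setminus X|\ge\tfrac23rs_u,\qquad |Y|\le rs_u.$$

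It follows that $|X\cap Y|\le\frac13rs_u$ and $|X\setminus Y|\ge\frac13rs_u$. Every pair in $(X\setminus Y)\times(Y\setminus X)$ is hit in opposite orders, and there are at least $\frac29(rs_u)^2\ge\frac2{81}w^2$ such pairs.

Different runs yield different pairs. By the Cauchy–Schwarz inequality, the total is at least $\frac2{81}(D/2)^2/\rho=D^2/(162\rho)$. ∎

A single permutation has to serve all parts of the ranking. We therefore divide the cues into groups and apply the lemma to each group.

For each cue $C$ choose a *pivot* $\theta\in\{0,\dots,m\}$ that maximizes $2|C\cap\{1,\dots,\theta\}|-\theta$. By maximality,

$$\text{at least half of the objects in }(\theta,z]\text{ lie outside }C\qquad(\theta\le z\le m).\tag{5}$$

The *mirror instance* is obtained by reversing the ranking and complementing all cues. Every permutation has the same correct pairs in both instances. In the mirror instance we use $m-\theta$, which is a valid pivot for the mirrored cue.

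Let $\lambda(x)$ be the least pivot of a cue containing $x$, or $\infty$ if there is none. For $0\le t<m$ put

$$E(t)=\{x:\lambda(x)\le t<x\},\qquad e(t)=|E(t)|.$$

Note that $t+e(t)\le m$. Step 1 below is the selection rule of the Vitali covering lemma.

> **Algorithm 1** GROUPED GREEDY PERMUTATION
>
> Perform steps 1–4 for the instance and for its mirror instance.
>
> 1. Scan the $t$ with $e(t)>0$ by nonincreasing $e(t)$. Keep $t$ if the interval $[t,t+2e(t))$ is disjoint from the intervals kept so far. Let $t_1<\dots<t_p$ be the kept values, and put $t_0=-1$.
> 2. For $1\le i\le p$, let $G_i$ be the group of cues with pivot in $(t_{i-1},t_i]$, and let $V_i=\{x:t_{i-1}<\lambda(x)\le t_i\}$.
> 3. Put $D_i=\min_{C\in G_i}|V_i\setminus C|$, or $D_i=0$ if $G_i$ is empty. Apply Lemma 3 to the sets $C\cap V_i$ with $C\in G_i$, obtaining two orders of $G_i$.
> 4. Form two permutations, each listing $G_1,\dots,G_p$ and then the remaining cues. One uses the first order of every group, and the other uses the second.
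>
> Return the most accurate of the four permutations.

**Theorem 4.** *Let $U$ be the number of pairs $a<b$ of a complete ranking for which some cue contains $b$ but not $a$. GROUPED GREEDY PERMUTATION runs in polynomial time and infers $\Omega(U/\log n)$ pairs correctly. In particular, it approximates MAXIMUM CORRECT RANKING to within $O(\log n)$.*

*Proof.* The running time is clearly polynomial, and no permutation has more than $U$ correct pairs. Put

$$R=\sum_x(x-\lambda(x))_+=\sum_te(t),$$

and let $R'$ be the same quantity for the mirror instance.

Let $a<b$, and suppose a cue with pivot $\theta$ contains $b$ but not $a$. One of $b-\theta$ and $\theta+1-a$ is at least $(b-a)/2$. In the first case $b-a\le2(b-\lambda(b))$, which holds for at most $2R$ pairs. The second case is the first case for the mirror instance. Hence

$$U\le2R+2R'.\tag{6}$$

Let $A$ be the number of correct pairs of the returned permutation. We bound $R$ in terms of $A$, and the same argument applies to $R'$.

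Write $e_i=e(t_i)$. The interval of any $t$ with $e(t)>0$ meets the interval of some $t_i$ with $e_i\ge e(t)$, and then $|t-t_i|<2e_i$. Together with the disjointness of the kept intervals, this gives

$$R\le4\sum_ie_i^2,\qquad t_i\ge t_{i-1}+2e_{i-1}\quad(i\ge2).\tag{7}$$

Define the sets of objects

$$J_i=\{x\in(t_{i-1},t_i]:\lambda(x)>t_i\},\qquad H_i=\{x\in(t_i,t_i+e_i]:\lambda(x)>t_i\}.$$

Put $g_i=|J_i|$, $h_i=|H_i|$ and $h_0=0$. The interval $(t_i,t_i+e_i]$ contains $e_i-h_i$ members of $E(t_i)$, so exactly $h_i$ members of $E(t_i)$ exceed $t_i+e_i$.

Both permutations of step 4 hit the members of $E(t_i)$ before those of $J_i\cup H_i$. By (1), each member of $J_i$ forms a correct pair with each member of $E(t_i)$. Likewise, each member of $H_i$ forms a correct pair with each member of $E(t_i)$ beyond $t_i+e_i$. The sets $J_i$ are pairwise disjoint, and so are the sets $H_i$. Therefore

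$$\sum_ig_ie_i\le A,\qquad\sum_ih_i^2\le A.\tag{8}$$

The objects of $V_i$ are hit within the group $G_i$, and the sets $V_i$ are disjoint. By Lemma 3 and (1), the two permutations together have at least $\sum_iD_i^2/(162\rho)$ correct pairs. Thus

$$\sum_iD_i^2\le324\rho A.\tag{9}$$

**Claim 4.** $e_i\le2(D_i+g_i+h_i+h_{i-1})$ *for* $1\le i\le p$.

If $G_i$ is empty, then $i\ge2$ and $E(t_i)\subseteq E(t_{i-1})$. By (7), all members of $E(t_i)$ exceed $t_{i-1}+e_{i-1}$, so $e_i\le h_{i-1}$.

Otherwise take any $C\in G_i$, with pivot $\theta$, and let $I=(\theta,t_i+e_i]$. By (5), at least $(t_i+e_i-\theta)/2$ objects of $I$ lie outside $C$. An object of $I\setminus V_i$ either belongs to $J_i\cup H_i$, or $i\ge2$ and it belongs to $E(t_{i-1})$.

At most $h_{i-1}$ objects of the latter kind exceed $t_{i-1}+e_{i-1}$. At most $(t_i-\theta)/2$ objects of $I$ do not exceed this value, since (7) gives

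$$t_{i-1}+e_{i-1}\le\frac{t_{i-1}+t_i}2\le\frac{\theta+t_i}2.$$

Subtracting, we obtain $|V_i\setminus C|\ge e_i/2-g_i-h_i-h_{i-1}$. This proves the claim.

Multiply Claim 4 by $e_i$, and use $2e_iy\le e_i^2/2+2y^2$ with $y=D_i+h_i+h_{i-1}$. This yields

$$e_i^2\le4g_ie_i+12\,(D_i^2+h_i^2+h_{i-1}^2).$$

Summing over $i$ and applying (7), (8) and (9), we get $R\le4(28+3888\rho)A$. The same bound holds for $R'$. By (6), $U\le16(28+3888\rho)A=O(A\log n)$. ∎

We close by comparing this with the algorithm GREEDY CUE PERMUTATION of Schmitt and Martignon. It repeatedly selects an unused cue with the fewest errors on the pairs not yet decided.

**Theorem 5.** *For every $m\ge6$ there is a complete ranking with $m$ objects and $2m-6$ cues on which some permutation has at least $\binom{m-2}2$ correct pairs, while GREEDY CUE PERMUTATION has at most 10.*

*Proof.* Take the cues

- $B_t=\{1,\dots,t\}$ for $1\le t\le m-5$,
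- $C_t=\{1,\dots,m-2\}\setminus\{t\}$ for $1\le t\le m-2$,
- $C^*=\{1,\dots,m-3\}\cup\{m-1\}$.

All profiles are distinct. A permutation starting with $C_1,\dots,C_{m-2}$ decides every pair $a<b\le m-2$ correctly, by the cue $C_a$.

Suppose the greedy algorithm has selected $B_1,\dots,B_r$, where $0\le r\le m-6$. The undecided pairs are those among the top $k=m-r\ge6$ objects. On these, $B_{r+1}$ makes $k-1$ errors. Every later $B_t$ makes at least $2(k-2)$ errors, and every other unused cue makes at least $2(k-3)$. Both numbers exceed $k-1$, so $B_{r+1}$ is selected next.

The algorithm thus begins with $B_1,\dots,B_{m-5}$. These cues decide all pairs incorrectly except the ten among the top five objects. ∎

## 5 Conclusions

For complete rankings and fixed cue directions, the best polynomial-time performance ratio for accuracy lies between $\log n/(\log\log n)^{O(1)}$ and $O(\log n)$, provided P ≠ NP. The lower bound persists when a nearly perfect cue order exists. If inversions are allowed, the best constant ratio is exactly 2 under the same assumption. In the worst case, then, the existence of an excellent lexicographic strategy does not enable an efficient heuristic to find one that beats guessing by a constant margin.

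The remaining power of $\log\log n$ comes entirely from Fact A and disappears under the sliding scale conjecture. Whether it can be removed assuming only P ≠ NP is left open.
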